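# Can a noisy quantum computer be its own reference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random circuit sampling reveals which errors a quantum processor makes, but known methods compare its output with a classical simulation or with a noiseless reference computer. We ask what the reference is worth when the noisy processor may instead rerun its own circuit with Pauli errors injected. We work in the Porter–Thomas mixture model, with Hilbert space dimension $d$, $k$ candidate errors and circuit fidelity $F$. For arbitrarily correlated noise with $F>1/2$, the reference is worth only a constant factor in the number of shots. Below $1/2$ there is a phase transition each time the fidelity halves. If $2^{1-p}<F<2^{2-p}$, the worst-case cost at fixed accuracy is of order $\sqrt{dk}+d^{1-1/p}$, against $\sqrt{dk}$ with a reference. For independent errors the transitions disappear, and the reference is worth a factor of order $1/F$. All lower bounds hold for adaptive protocols. The transitions come from a sharp uniqueness theorem: a probability measure on $\mathbb F_2^r$ with an atom heavier than $2^{1-p}$ is determined, up to translation, by its autocorrelation of order $p$.

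## I. Introduction

Cross-entropy benchmarking turns random circuit sampling (RCS) data into an estimate of the circuit fidelity [2,3]. Building on a model of Rinott, Shoham and Kalai [4], Manole, Mark, Gong, Ye, Polyanskiy and Choi [1] showed that the same data determine the probabilities of $k$ individual error patterns. Their method needs side information about the output distribution of each pattern. When simulation is out of reach, this comes from a noiseless reference computer, which runs the circuit with each error inserted in turn.

Without side information their conclusions are much weaker. The error probabilities can be learned only as an unlabeled set, and this takes of order $d^{1-1/k}$ shots, where $d=2^N$ for $N$ qubits. A reference lowers the exponent to $1/2$ and supplies the labels. However, the best processor available has no better machine to be compared with.

The noisy processor can also insert errors on purpose. A Pauli operator can be merged into a neighboring single-qubit gate without changing the depth or the entangling gates, as in randomized compiling [5]. Can these runs replace the reference, even though they suffer from the very noise to be measured?

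We answer this question with matching upper and lower bounds. At fidelity above $1/2$ the device alone learns all labeled error probabilities, with the same order of shots as the best protocol that has a perfect reference. At lower fidelity the exponent of $d$ is $1-1/p$, with $p=1+\lceil\log_2(1/F)\rceil$. Thus the fidelity, and not the number of errors, sets the exponent.

## II. Overview

Up to phases, spacetime patterns of Pauli operators form a group $G\cong\mathbb F_2^r$. Let $c(g)$ be the probability that the device suffers pattern $g$, so that $c(0)$ is the fidelity. If we inject $a$, the device executes $a+g$. Two shots are about twice as likely to return the same bitstring when they executed the same pattern. Collisions between runs with injections $0$ and $x$ therefore measure
$$R(x)=\sum_g c(g)\,c(g+x).$$
This gives the Fourier coefficients of $c$ up to sign. When $c(0)>1/2$ they are all positive, so nothing is lost.

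Otherwise the signs must come from collisions among three or more shots, and $p$-fold collisions first appear after about $d^{1-1/p}$ shots. We prove that order $p$ suffices when $c(0)>2^{1-p}$, with stability constants independent of $G$. We also prove that adaptive injection cannot reach correlations of order $p$ any sooner.

| Noise | Device only | Device and reference |
|---|---|---|
| arbitrary, $F>1/2$ | $\sqrt{dk}$ | $\sqrt{dk}$ |
| arbitrary, $1/4<F<1/2$ | $\sqrt{dk}+d^{2/3}$ | $\sqrt{dk}$ |
| arbitrary, $2^{1-p}<F<2^{2-p}$ | $\sqrt{dk}+d^{1-1/p}$ | $\sqrt{dk}$ |
| independent errors | $k\sqrt d/(F^2\epsilon)$ | $k\sqrt d/(F\epsilon)$ |

*Table I. Worst-case total number of shots (Theorems 1–3). The first three rows are at fixed accuracy, and the last is at $\ell_2$ accuracy $\epsilon$.*

**Related Work.** The closest work is [1]. We take from it the model, the collision statistic, the use of cumulants, and the idea of replacing Dirichlet vectors by exponential ones. Its authors expect their methods to extend to noisy references, but do not analyze that case. Comparing a device with itself is known to give purities and unlabeled moments [3,6,7], and the $\sqrt d$ cost of estimating one overlap is established in [8]. Labeled Pauli rates can be learned efficiently from dedicated experiments [9] or from syndromes of Clifford circuits [10]. Here the circuit is a fixed scrambling one.

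Recovering $c$ from $R$ is the phase problem of crystallography [11], where a heavy atom is a classical aid. Adler and Konheim [12] showed that autocorrelations up to order $3v$ determine a function up to translation if its Fourier support generates its span in $v$ steps. We follow their strategy of extending a ratio of Fourier transforms to a character. Recent bounds use the Fourier support or the rank of the group [13,14], whereas ours uses only the largest atom. Autocorrelation order also governs the sample complexity of multireference alignment [15]. Our screening step is a form of sequential halving [16], and Appendix D.2 is in the spirit of lower bounds for adaptive sensing [17].

## III. Learning from injected errors

### A. Error injection as a statistical mixture model

Fix one random circuit, and let $\pi_h$ be its output distribution when pattern $h\in G$ is executed. We make two modeling assumptions.

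**(PT)** The vectors $\Pi=(\pi_h)_{h\in G}$ are independent and uniform on the simplex of distributions on $d$ points.

**(I)** The error pattern suffered in a shot has law $c$, independently of other shots and of the injection.

Each shot has a *setting* $u$. A label $h$ is drawn from a law $\mu_u$, and the outcome is drawn from $\pi_h$. Thus the outcome has law $P_u=\sum_h\mu_u(h)\pi_h$. There are two kinds of settings:

- the device setting $a\in G$, with $\mu_a(h)=c(h+a)$;
- the reference setting $[a]$, with $\mu_{[a]}$ the point mass at $a$.

A protocol may choose each setting using all earlier outcomes. It never sees $\Pi$ or the labels. Regime B of [1] uses the settings $0$ and $[a]$, and Regime C uses only $0$.

Let $E\subseteq G$ be a known list of $k$ patterns, including $0$. Let $\mathcal C(E,F,\delta)$ consist of the probability vectors supported on $E$ with
$$c(0)\ge F,\qquad c(0)\ge c(g)+\delta\quad\text{for all }g\ne0.\tag{1}$$
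The gap condition, also used in [1, Proposition 1], singles out $c$ among its translates, which produce identically distributed device data. For $F>1/2$ it holds automatically with $\delta=2F-1$.

Let $n_{\rm self}$ be the least number of device shots with which some protocol achieves $\|\hat c-c\|_2\le\epsilon$ with probability at least $0.9$, for every $c$ in the class. The probability includes the choice of $\Pi$. Define $n_{\rm ref}$ likewise, allowing both kinds of settings and counting all shots.

### B. Estimators

**1. Collisions.** For settings $\mathbf u=(u_1,\dots,u_q)$, the *correlation of order $q$* is
$$T_c(\mathbf u)=\sum_h\mu_{u_1}(h)\cdots\mu_{u_q}(h).$$
It is the probability that $q$ shots with these settings have the same label. For example, $T_c(0,x)=R(x)$ and $T_c(0,[x])=c(x)$. Summing over set partitions of $\{1,\dots,q\}$, put
$$M_c(\mathbf u)=\sum_{\mathcal P}\prod_{I\in\mathcal P}(|I|-1)!\;T_c(\mathbf u_I)\in[1,q!].\tag{2}$$
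Take separate batches of $m_i$ shots at $u_i$, with histograms $Y_i$, and estimate $M_c$ by
$$\hat M(\mathbf u)=\frac{d^{q-1}}{m_1\cdots m_q}\sum_zY_1(z)\cdots Y_q(z),$$
clipped to $[1,q!]$. The system (2) is triangular, so $T_c(\mathbf u)$ is a polynomial in the values $M_c(\mathbf u_I)$. Substituting $\hat M$ defines $\hat T(\mathbf u)$. We write $\hat R(x)=\hat T(0,x)$.

**2. Arbitrary noise.** Pair collisions first select a short list $B$ of significant errors, and a subgroup $H$ of bounded size containing the largest ones. We then fit $c$ on $B$ by least squares to the estimates $\hat T(a_1,\dots,a_{q-1},x)$, with $a_i\in H$, $x\in B$ and $q\le p$. Appendix E gives the details.

**3. Independent errors.** Let $g_1,\dots,g_k$ be a basis of $G$, and suppose that the errors $g_i$ occur independently with rates $\Gamma_i\le1/4$. Then $R$ factorizes over coordinates, which gives the closed form
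$$\Gamma_i=\frac12-\frac12\sqrt{\frac{R(0)-R(g_i)}{R(0)+R(g_i)}}.\tag{3}$$
We spend half of the shots with no injection, divide the rest among the $g_i$, and substitute $\hat R$.

### C. Sample complexity of error learning

As in [1], we study sample sizes below the dimension.

**(S)** For a fixed $\gamma\in(0,1)$, the upper bound claimed for $n_{\rm self}$, without its constant, is at most $d^{1-\gamma}$. Also, $d$ is sufficiently large.

In Theorems 1 and 2, $\epsilon$ is sufficiently small, and all constants depend only on $F,\delta,\gamma$. We write
$$s=\min\{k,\epsilon^{-2}\}.$$

**Theorem 1.** *Assume (PT), (I) and (S). Let $1/2<F<1$ and $\delta=2F-1$. For every list $E$ with $k\ge3$,*
$$n_{\rm self}\asymp n_{\rm ref}\asymp\frac{\sqrt{dks}}{\epsilon}.$$

With $n$ device shots and $m$ reference shots per error, [1, Theorem 1] requires $nm\gtrsim d\min\{k\epsilon^{-2},\epsilon^{-4}\log k\}$. The total $n+km$ is at least $2\sqrt{knm}$. Theorem 1 attains this total without the reference, and for large $k$ adaptivity improves on it by a factor $\sqrt{\log k}$.

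**Theorem 2.** *Assume (PT), (I) and (S). Let $p\ge3$, $2^{1-p}<F<2^{2-p}$ and $0<\delta\le F/p$. For every list $E$ with $k\geq 3$, we have $n_{\rm ref}\asymp\sqrt{dks}/\epsilon$ and*
$$n_{\rm self}\lesssim\frac{\sqrt{dks}}{\epsilon}+d^{1-1/p}\Big(\frac s\epsilon\Big)^{2/p}.$$
*If $E$ contains a subgroup of order $2^{p-1}$, then*
$$n_{\rm self}\gtrsim\frac{\sqrt{dks}}{\epsilon}+d^{1-1/p}\Big(\frac1\epsilon\Big)^{2/p},$$
*and the second term is needed even to estimate $c(0)$.*

The bounds match at fixed $\epsilon$, uniformly in $k$, and at fixed $k$, uniformly in $\epsilon$. At fixed $k$ the whole labeled vector is learned with error of order $\sqrt{d^{p-1}/n^p}$. Without injection, [1, Proposition 1] gives error $\sqrt{d^{k-1}/n^k}$ for the fidelity alone. The thresholds come from the following fact.

**Proposition 1.** *Let $p\ge2$, and let $c,c'$ be probability vectors on $\mathbb F_2^r$ whose correlations of order $p$ agree at all device settings. If $\max c>2^{1-p}$, then $c'$ is a translate of $c$. For $r\ge p$, the constant $2^{1-p}$ cannot be lowered.*

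The hard instances in Theorem 2 have strongly correlated errors. For independent errors, pair collisions suffice at any fidelity. In the next theorem the class consists of all rates $\Gamma_i\le1/4$ with $\prod_i(1-\Gamma_i)\ge F$, and the loss is $\|\hat\Gamma-\Gamma\|_2$.

**Theorem 3.** *Assume (PT), (I) and (S). Let $\Lambda=\log(1/F)$, $k\ge20(1+\Lambda^2)$ and $0<\epsilon\le\Lambda/(20\sqrt k)$. For independent errors, with constants depending only on $\gamma$,*
$$n_{\rm self}\asymp\frac{k\sqrt d}{F^2\epsilon},\qquad n_{\rm ref}\asymp\frac{k\sqrt d}{F\epsilon}.$$

The condition on $\epsilon$ asks that the error per rate, $\epsilon/\sqrt k$, be small compared with the typical rate $\Lambda/k$.

## IV. Outlook

Within this model, labeled error rates can be measured on a single processor without simulating the circuit. The cost remains exponential in $N$, as it does with a reference. Assumption (PT) is an idealization, especially for very large $G$. Our upper bounds use it only through the overlap condition (10), so they apply to any fixed circuit satisfying that condition. We have not tested the estimators on experimental data.

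Theorem 2 leaves open the endpoints $F=2^{1-p}$, and the factor $s^{2/p}$ when $k$ and $1/\epsilon$ both grow. Its upper bound constant comes from compactness and is not explicit. Finally, our lower bounds allow adaptive injections but keep the measurement fixed. Adaptive measurements can help in estimating moments of a state [18], and might lower the exponents.

---

# Supplementary Material

## Appendix A: Notation

The letter $C$ denotes constants with the dependence stated in the relevant theorem. The point mass at $x$ is $\mathbf 1_x$, and $c_B$ is the vector equal to $c$ on $B$ and to zero elsewhere.

Let $\mathbb G$ be a finite or countable vector space over $\mathbb F_2$. Its characters $\chi:\mathbb G\to\{\pm1\}$ form a compact group, and we write $\tilde b(\chi)=\sum_gb(g)\chi(g)$. For any $b\in\ell_1(\mathbb G)$, set $T_b(a_1,\dots,a_q)=\sum_h\prod_ib(h+a_i)$. This is unchanged when all $a_i$ are shifted together. The Fourier transform of $\mathbf a\mapsto T_b(\mathbf a,0)$ on $\mathbb G^{q-1}$ is
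$$\tilde b(\chi_1)\cdots\tilde b(\chi_q),\qquad\chi_q:=\chi_1\cdots\chi_{q-1}.\tag{4}$$
Also $T_b(\mathbf a,\cdot)=w^b_{\mathbf a}*b$, where $w^b_{\mathbf a}(h)=\prod_{i<q}b(h+a_i)$.

A *subprobability* is a nonnegative vector of total mass at most one. Let $\mathcal D$ be the set of subprobabilities satisfying (1). For a subgroup $H$ and a set $B$, define
$$\|T\|_{H,B}^2=\sum_{q=2}^p\ \sum_{\mathbf a\in H^{q-1}}\ \sum_{x\in B}T(\mathbf a,x)^2.$$

## Appendix B: Identifiability

### 1. Uniqueness

**Lemma 1.** *Let $\nu$ be a subprobability on $\mathbb G$, and let $S=\{\tilde\nu\ne0\}$. If some character is a product of $D\ge1$ elements of $S$, and of no fewer, then $\max\nu\le2^{1-D}$.*

*Proof.* Let $\chi_1\cdots\chi_D$ be a shortest product. No subproduct of two or more factors lies in $S$, since it would give a shorter one. Expanding $\prod_i(1+y_i\chi_i)/2$ therefore gives, for $y\in\{\pm1\}^D$,
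$$\nu\{g:\chi_i(g)=y_i\text{ for all }i\}=2^{-D}\Big(\tilde\nu(1)+\sum_iy_i\tilde\nu(\chi_i)\Big).$$
The values at $y$ and $-y$ are nonnegative and sum to at most $2^{1-D}$. Every point lies in one of these sets. ∎

**Lemma 2.** *Let $b,b'$ be subprobabilities on $\mathbb G$ with the same correlations of order $p\ge2$. If $\max b>2^{1-p}$, they are translates.*

*Proof.* By (4), $\prod_i\tilde b(\chi_i)=\prod_i\tilde b'(\chi_i)$ for any $p$ characters with product $1$. Trivial characters give $\tilde b(1)=\tilde b'(1)>0$, so the identity also holds for fewer than $p$ characters. The case of two characters shows that $\tilde b$ and $\tilde b'$ have the same nonvanishing set $S$, and that $\sigma=\tilde b'/\tilde b$ takes values $\pm1$ there.

Define $\nu$ on $\mathbb G\times\mathbb F_2$ by $\nu(g,0)=b(g)/2$ and $\nu(g,1)=b'(g)/2$. Then $\tilde\nu(\chi,\pm1)=(\tilde b(\chi)\pm\tilde b'(\chi))/2$, which is nonzero exactly at the points $(\chi,\sigma(\chi))$ with $\chi\in S$.

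Suppose that $(1,-1)$ is a product of such points. By the first paragraph, it needs at least $p+1$ factors. Lemma 1 then gives $\max b/2\le2^{-p}$, a contradiction.

Hence $\sigma$ extends to a homomorphism on the subgroup generated by $S$. This subgroup is open, and the homomorphism is continuous, because $S$ is an open neighborhood of $1$ on which $\sigma$ is continuous. By Pontryagin duality, $\sigma(\chi)=\chi(g)$ for some $g$. Thus $b'=b(\cdot+g)$. ∎

**Lemma 3.** *If $b\in\mathcal D$ and $F>2^{1-p}$, every character is a product of $p-1$ elements of $S=\{\tilde b\ne0\}$.*

*Proof.* The subgroup generated by $S$ is open, hence closed. If it were proper, it would annihilate some $g\ne0$. Then $b(\cdot+g)=b$, contrary to (1). So every character has a shortest expression of some length $D$, and Lemma 1 gives $D\le p-1$. Pad the expression with $1\in S$. ∎

### 2. Stability

**Proposition 2.** *Let $p\ge2$, $F>2^{1-p}$ and $\delta>0$. There exist $\eta,L>0$, depending only on $p,F,\delta$, with the following property. Let $G$ be finite, $H\le G$ and $0\in B\subseteq G$. If $b,b'\in\mathcal D$ are supported on $B$ and have all entries outside $H$ at most $\eta$, then*
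$$\|b-b'\|_2\le L\,\|T_b-T_{b'}\|_{H,B}.$$

*Proof.* For $p=2$, both Fourier transforms are at least $2F-1$. With $e=b-b'$,
$$\langle e,\,b*b-b'*b'\rangle=\langle e,\,(b+b')*e\rangle\ge(4F-2)\|e\|_2^2.$$
Since $e$ is supported on $B$, Cauchy–Schwarz proves the claim with $\eta=1$ and $L=1/(4F-2)$.

Let $p\ge3$. Suppose that for each $j$ there is a counterexample $(G_j,H_j,B_j,b_j,b_j')$ with $\eta=1/j$ and $L=j$. Put $\Delta_j=\|b_j-b_j'\|_2\le2$ and $e_j=(b_j-b'_j)/\Delta_j$. Then
$$\Delta_j^{-1}\|T_{b_j}-T_{b_j'}\|_{H_j,B_j}\to0.\tag{5}$$

*Step 1: the sequences have a common limit.* Embed each $G_j$ linearly in a space $\mathbb G$ with a countable basis. Do this so that, for every $i$, the $i$ largest entries of $b_j+b_j'$ lie in the span of the first $i$ basis vectors. Outside that span the entries are at most $2/i$, so their squares sum to at most $4/i$. Both sequences are therefore precompact in $\ell_2$.

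Pass to a subsequence along which $b_j\to b$ and $b'_j\to b'$ in $\ell_2$, and $e_j\to e$ weakly. Then $b,b'\in\mathcal D$. Let $\mathbb H$ be the subgroup generated by their supports. Each element of $\mathbb H$ lies in $H_j$ for all large $j$.

For $q\ge2$, the map $b\mapsto T_b(\mathbf a,0)$ is the diagonal of a bounded $q$-linear form on $\ell_2$. So (5) shows that $b$ and $b'$ have the same correlations of order $p$ on $\mathbb H$. They are translates by Lemma 2, and equal by (1).

*Step 2: $e$ vanishes on $\mathbb H$.* Telescoping the difference in (5) and passing to the limit gives
$$\frac{\partial}{\partial t}T_{b+te}(\mathbf a,0)\Big|_{t=0}=0\qquad(\mathbf a\in\mathbb H^{q-1},\ 2\le q\le p).$$
These equations involve only the restriction $v$ of $e$ to $\mathbb H$. Take $L^2$ Fourier transforms on $\mathbb H$, and let $S=\{\tilde b\ne0\}$. The case $q=2$ gives $\tilde v=0$ almost everywhere on $S$. The case $q=p$ gives
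$$\sum_{i=1}^p\tilde v(\chi_i)\prod_{i'\ne i}\tilde b(\chi_{i'})=0$$
for almost every tuple with product $1$. Hence $\tilde v(\chi_p)=0$ for almost every such tuple with $\chi_1,\dots,\chi_{p-1}\in S$. For each fixed $\chi_p$, these tuples form an open set, which is nonempty by Lemma 3. Fubini's theorem gives $v=0$.

*Step 3: a positive combination.* Expanding the definitions gives
$$\sum_{\mathbf a\in\mathbb H^{p-2}}\widetilde{w^b_{(\mathbf a,0)}}(\chi)\prod_{i\le p-2}\chi_i(a_i)=\tilde b(\chi_1)\cdots\tilde b(\chi_{p-2})\,\tilde b(\chi\chi_1\cdots\chi_{p-2}).$$
By Lemma 3, the continuous real functions $\widetilde{w^b_{\mathbf a}}$, $\mathbf a\in\mathbb H^{p-1}$, thus have no common zero. By compactness, some finite sum $\sum w^b_{\mathbf a}*w^b_{\mathbf a}$ has a strictly positive transform.

Approximate each second factor in $\ell_1$ by a finitely supported vector on $\mathbb H$. Translates of $w^b_{\mathbf a}$ are again of the form $w^b_{\mathbf a'}$. After rescaling, we obtain a finite combination
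$$W(b)=\sum_{\mathbf a\in\mathbb H^{p-1}}\beta_{\mathbf a}w^b_{\mathbf a}\qquad\text{with}\qquad\widetilde{W(b)}\ge1.$$
This bound also holds for characters of $\mathbb G$, by restriction. Define $W(b_j)$ and $W(b'_j)$ with the same coefficients.

*Step 4: the contradiction.* With $V_j=(W(b_j)-W(b'_j))/\Delta_j$,
$$\Delta_j^{-1}\sum_{\mathbf a}\beta_{\mathbf a}(T_{b_j}-T_{b'_j})(\mathbf a,\cdot)=W(b_j)*e_j+V_j*b'_j.\tag{6}$$
Each $w_{\mathbf a}$ has $p-1\ge2$ factors, so $W(b_j)\to W(b)$ in $\ell_1$ by Cauchy–Schwarz.

By telescoping, $V_j$ is a fixed finite combination of products of factors bounded by one. Each product contains an $\mathbb H$-translate of $e_j$ and an $\mathbb H$-translate of $b_j$ or $b'_j$. For $a,a'\in\mathbb H$,
$$\sum_h|e_j(h+a)|\,b_j(h+a')\le\|b_j-b\|_2+\sum_{h\in\mathbb H}|e_j(h+a)|\,b(h+a')\to0,$$
by Step 2 and dominated convergence. The same holds for $b_j'$, so $\|V_j\|_1\to0$.

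Take the inner product of (6) with $e_j$. By Plancherel's theorem, the right side is at least $1-o(1)$. The left side tends to zero by (5), since $e_j$ is a unit vector supported on $B_j$. This is a contradiction. ∎

## Appendix C: An equivalent statistical model

Fix a protocol with $n\le d^{1-\gamma}$ shots. By (S), larger $n$ already satisfy all the claimed lower bounds. Those bounds concern average success under a prior, so we may take the protocol to be deterministic.

Let $X_h(z)$ be independent exponential variables of mean one. We run the protocol in continuous time. While setting $u$ is active, outcome $z$ arrives at rate $\langle\mu_u,X(z)\rangle/d$. After each arrival the protocol chooses its next setting, ignoring the arrival times.

Put $\rho=200n/d$ and $J=\lceil2/\gamma\rceil$. We may assume $\rho\le1/2$. Let $\zeta$ be the earliest of three times: the $n$-th arrival, time $200n$, and the first time some outcome has arrived $J$ times. The run *finishes* if it has $n$ arrivals by time $\zeta$. Let $Q_c$ be the law of the path up to $\zeta$, with $X$ integrated out.

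**Intensities.** At time $t$, let $\tau_h=d^{-1}\int_0^t\mu_{u(t')}(h)\,dt'\le\rho$. Given the past, the vectors $X(z)$ are independent. If $z$ has arrived $j$ times, under settings $u_1,\dots,u_j$, then $X(z)$ has posterior density proportional to
$$\prod_{i=1}^j\langle\mu_{u_i},x\rangle\ \exp\Big(-\sum_h(1+\tau_h)x_h\Big).$$
Under the current setting $u_0$, the intensity of $z$ given the past is therefore $\lambda^c_t(z)/d$, where
$$\lambda^c_t(z)=\frac{M^\tau_c(u_0,u_1,\dots,u_j)}{M^\tau_c(u_1,\dots,u_j)}.\tag{7}$$
Here, by the moment–cumulant formula, $M_c^\tau$ is (2) with $T_c$ replaced by
$$T^\tau_c(v_1,\dots,v_l)=\sum_h(1+\tau_h)^{-l}\prod_{i\le l}\mu_{v_i}(h),$$
and $M_c^\tau$ of the empty tuple is $1$.

The posterior is a mixture of products of gamma laws, with shapes in $[1,j+1]$ and rates in $[1,2]$. Hence $1/2\le\lambda^c_t(z)\le j+1$.

Let $K_j(t)$ count the outcomes that have arrived at least $j$ times by time $t\wedge\zeta$. Then $K_0=d$, and $K_{j+1}$ jumps at rate at most $(j+1)K_j/d$. Induction gives $\mathbb EK_j(t)\le d(t/d)^j$, so
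$$\mathbb EK_j(\zeta)\le d\rho^j.\tag{8}$$

**Lemma 4.** *Suppose that an event about the protocol's output has probability $\alpha$ in the original model. For large $d$, the $Q_c$-probability that the run finishes and the event occurs is at least $\alpha-0.02$.*

*Proof.* Let $Z_h=d^{-1}\sum_zX_h(z)$. The vectors $\pi_h=X_h/(dZ_h)$ satisfy (PT) and are independent of $Z=(Z_h)$. Given $X$, an arrival has law $\sum_h\mu_u(h)Z_h\pi_h/\langle\mu_u,Z\rangle$. By data processing, the Kullback–Leibler divergence of $P_u$ from this law is at most
$$\log\langle\mu_u,Z\rangle-\sum_h\mu_u(h)\log Z_h.$$
Its mean is at most $\mathbb E[1/Z_h]-1=1/(d-1)$. In the original model the settings are independent of $Z$. The chain rule and Pinsker's inequality show that the laws of the first $n$ outcomes are $o(1)$ apart in total variation.

The total intensity is at least $1/2$, so $\mathbb E\zeta\le2n$ and $Q_c(\zeta=200n)\le0.01$. By (8), the third stopping rule applies with probability at most $d\rho^J=o(1)$. ∎

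## Appendix D: Proofs of lower bounds

### 1. Preliminaries

For $t\le\zeta$, define the path functional
$$I_t(c,c')=\frac1d\int_0^t\sum_z\big(\lambda^c_{t'}(z)-\lambda^{c'}_{t'}(z)\big)^2\,dt'.$$
Let $\sigma\le\zeta$ be a stopping time. The likelihood formula for point processes with bounded positive intensities [19, Ch. VI] gives, for the laws of the stopped paths,
$$\mathrm{KL}(Q_c^\sigma\|Q_{c'}^\sigma)=\frac1d\,\mathbb E_c\int_0^\sigma\sum_z\Big(\lambda^c\log\frac{\lambda^c}{\lambda^{c'}}-\lambda^c+\lambda^{c'}\Big)dt\le2\,\mathbb E_cI_\sigma(c,c').\tag{9}$$
The inequality uses $\log y\le y-1$ and $\lambda^{c'}\ge1/2$.

**Lemma 5.** *Let $p\ge2$, and let $(c_x,c'_x)$ be a finite family of pairs of noise laws. Suppose that for every $q\geq1$ and every $q$-tuple $\mathbf u$ of settings available to the protocol,*
$$\sum_x|T_{c_x}(\mathbf u)-T_{c'_x}(\mathbf u)|\le\begin{cases}0,&q<p,\\ \vartheta q^2,&q\ge p.\end{cases}$$
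*Then $\sum_xI_\zeta(c_x,c'_x)$ has mean at most $C\vartheta^2n^p/d^{p-1}$ under every $Q_c$. If $p=2$, this bound holds on every path. The constant depends only on $p$ and $\gamma$.*

*Proof.* Fix a path and a time $t$. Let $U_1,U_2,\dots$ be the settings active at independent uniform times in $[0,t]$. Then $\tau_h=(t/d)\,\mathbb E_U\mu_{U_1}(h)$. For an $l$-tuple $\mathbf v$, the binomial series gives
$$T_c^\tau(\mathbf v)=\sum_{m\ge0}\binom{-l}m\Big(\frac td\Big)^m\,\mathbb E_U\,T_c(\mathbf v,U_1,\dots,U_m).$$
The law of the $U_i$ depends only on the path. So for $l\le J$,
$$\sum_x|T^\tau_{c_x}(\mathbf v)-T^\tau_{c'_x}(\mathbf v)|\le\vartheta\sum_{m\ge(p-l)_+}\binom{l+m-1}m(l+m)^2\rho^m\le C\vartheta\rho^{(p-l)_+}.$$

The ratio (7) is a rational function of such quantities, with $l\le j+1\le J$. They lie in $[0,1]$, and the denominator is at least $2^{-J}$. Hence, if $z$ has arrived $j$ times,
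$$\sum_x|\lambda_t^{c_x}(z)-\lambda_t^{c'_x}(z)|\le C\vartheta\rho^{(p-1-j)_+}.$$
Squaring, summing over $z$ and integrating gives
$$\sum_xI_\zeta(c_x,c'_x)\le C\vartheta^2\rho\sum_{j=0}^{p-1}K_j(\zeta)\,\rho^{2(p-1-j)}.$$
By (8), the mean is at most $C\vartheta^2d\rho^p$. For $p=2$, use $K_0=d$ and $K_1\le n$ instead. ∎

### 2. Lower bound with a reference

**Proposition 3.** *In Theorems 1 and 2, $n_{\rm ref}\gtrsim\sqrt{dks}/\epsilon$.*

*Proof.* Put $\alpha=\min\{1-F,(1-\delta)/2\}$ and
$$r=\Big\lfloor\min\Big\{\frac{k-1}2,\frac{\alpha^2}{100\epsilon^2}\Big\}\Big\rfloor\asymp s,\qquad\ell=\Big\lfloor\frac{k-1}r\Big\rfloor\ge2,\qquad\theta=\frac{10\epsilon}{\sqrt r}.$$
Choose disjoint blocks $E_1,\dots,E_r\subseteq E\setminus\{0\}$ of size $\ell$. Draw $\omega_j\in E_j$ independently and uniformly, and let
$$c^\omega=(1-r\theta)\mathbf 1_0+\theta\sum_j\mathbf 1_{\omega_j}.$$
Since $r\theta\le\alpha$, this vector is in the class.

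Let $\hat\omega_j$ maximize $\hat c$ on $E_j$. Each wrong block contributes at least $\theta^2/2$ to the squared error. An $\epsilon$-accurate estimate therefore has at most $r/50$ wrong blocks. By Lemma 4, a successful protocol finishes with $\hat\omega_j=\omega_j$ with probability at least $0.86$, on average over $j$ and $\omega$.

*A comparison model.* Enlarge the label group to $G\times\mathbb F_2$, keeping all settings in $G$, and let $*=(0,1)$. For $x\in E_j\cup\{*\}$, obtain $c^{j,x}$ from $c^\omega$ by moving the atom at $\omega_j$ to $x$. This vector does not depend on $\omega_j$.

Couple $q$ shots under $c^{j,x}$ and $c^{j,*}$ so that the same shots use the moved atom, and the other shots have the same labels. If all or none use it, the labels coincide in one model exactly when they do in the other. In the remaining case they cannot coincide under $c^{j,*}$. Under $c^{j,x}$ they can do so only if some device shot $i$ uses the atom, and some shot $i'$ that does not use it has label $x+u_i$. Thus
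$$|T_{c^{j,x}}(\mathbf u)-T_{c^{j,*}}(\mathbf u)|\le\theta\sum_{i\text{ device}}\ \sum_{i'\ne i}\mu^\omega_{u_{i'}}(x+u_i),$$
where $\mu^\omega$ denotes label laws under $c^\omega$. The sum over all $j$ and $x\in E_j$ is at most $\theta q(q-1)$. Lemma 5 gives, on every path,
$$\sum_j\mathcal I_j(\zeta)\le C\theta^2n^2/d,\qquad\text{where }\mathcal I_j(t)=\sum_{x\in E_j}I_t(c^{j,*},c^{j,x}).$$

*Stopping.* Call block $j$ *saturated* if $\mathcal I_j(\zeta)\ge\ell/100$. Fix $j$ and the other coordinates of $\omega$. Stop when the continuous function $\mathcal I_j$ reaches $\ell/100$, or at $\zeta$ if that is earlier. By (9) and Pinsker's inequality, the stopped laws under $c^{j,*}$ and $c^{j,x}$ are within $0.1$ in total variation, on average over $x\in E_j$.

Let $A_x$ be the event that the run finishes, block $j$ is unsaturated, and $\hat\omega_j=x$. These events are disjoint and are determined by the stopped path. Hence
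$$\frac1\ell\sum_{x\in E_j}Q_{c^{j,x}}(A_x)\le\frac1\ell+0.1\le0.6.$$
Comparing with $0.86$, the expected number of saturated blocks is at least $0.26r$. Therefore $r\ell\le C\theta^2n^2/d$, that is, $n^2\gtrsim dks/\epsilon^2$. ∎

### 3. Lower bound below fidelity one half

**Proposition 4.** *In Theorem 2, suppose that $E$ contains a subgroup of order $2^{p-1}$. Estimating $c(0)$ to within $\epsilon$ from device shots requires $n\gtrsim d^{1-1/p}\epsilon^{-2/p}$.*

*Proof.* Identify the subgroup with $\{\pm1\}^{p-1}$, so that $0$ is the all-ones vector. For $0<\theta\le\alpha<1$, define probability vectors on it by
$$c^\pm(y)=2^{1-p}\Big(1+\frac{1-\alpha}{p-1}\sum_iy_i\pm\theta\,y_1\cdots y_{p-1}\Big).$$
Their mass at $0$ is at least $2^{2-p}(1-\alpha)$. It exceeds every other mass by at least $2^{2-p}\big(\frac{1-\alpha}{p-1}-\alpha\big)$. Both therefore satisfy (1) for a small constant $\alpha$. Take $\theta=3\cdot2^{p-2}\epsilon$, so that $c^+(0)-c^-(0)=3\epsilon$.

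The Fourier transforms are supported on $1,y_1,\dots,y_{p-1}$ and $y_1\cdots y_{p-1}$. They differ only in the sign at the last character. A list of these characters with product $1$ that uses the last one an odd number of times must also use every $y_i$. It then has length at least $p$. By (4), all correlations of order below $p$ agree. (Tuples that are not contained in one coset of the subgroup have correlation zero.)

The total variation distance between $c^+$ and $c^-$ is $\theta$, so correlations of order $q$ differ by at most $q\theta$. Lemma 5 and (9) give $\mathrm{KL}(Q_{c^+}\|Q_{c^-})\le C\theta^2n^p/d^{p-1}$. By Lemma 4, a successful estimator forces these laws to be at least $0.76$ apart in total variation. Pinsker's inequality completes the proof. ∎

### 4. Lower bounds for independent errors

**Proposition 5.** *The lower bounds of Theorem 3 hold.*

*Proof.* Group the errors into $r=\lfloor k/2\rfloor$ pairs, giving any leftover error rate zero. Put $\beta=\Lambda/r$, $\varphi=e^{-\beta}$ and $\theta=10\epsilon/\sqrt r$. The hypotheses give $\beta\le1/8$, $r\beta^2\le1$ and $\theta\le\beta/2$. So there is $\Gamma\ge0$ with $(1-\Gamma)(1-\Gamma-\theta)=\varphi$ and $\Gamma+\theta\le\beta$.

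For $\omega\in\{0,1\}^r$, give pair $j$ the rates $(\Gamma+\theta,\Gamma)$ or $(\Gamma,\Gamma+\theta)$ according to $\omega_j$. The fidelity is $\varphi^r=F$. Write $\omega^j$ for $\omega$ with bit $j$ flipped.

Fix $q\ge2$ settings, at least one of them a device setting; otherwise the correlation does not depend on $\omega$. The correlation is a product of one factor per pair, and a factor $0$ or $1$ for the leftover error. Call a pair *active* if the patterns of the settings do not all agree on it.

- The factor of an inactive pair is unchanged by flipping $\omega_j$. It is at most $\psi$, where $\psi=\varphi^2+\beta^2$ for device-only protocols and $\psi=\varphi$ for protocols with a reference.
- The factor of an active pair is at most $2\beta$, since one of two specified shots must suffer an error there. Flipping $\omega_j$ changes it by at most $q\theta$.

With $w$ active pairs, and using $\psi\ge1/2$,
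$$\sum_j|T_\omega(\mathbf u)-T_{\omega^j}(\mathbf u)|\le q\theta\,w\,(2\beta)^{w-1}\psi^{r-w}\le2q\theta\psi^r.$$
Lemma 5 and (9) give $\sum_j\mathrm{KL}(Q_\omega\|Q_{\omega^j})\le C\theta^2\psi^{2r}n^2/d$.

Estimate $\omega_j$ by comparing the two estimated rates in pair $j$. As in Proposition 3, this succeeds with average probability at least $0.86$. The average total variation distance between $Q_\omega$ and $Q_{\omega^j}$ is then at least $0.72$. Hence $r\le C\theta^2\psi^{2r}n^2/d$, which gives $n\gtrsim k\sqrt d/(\psi^r\epsilon)$. Finally, $\psi^r=F$ with a reference, and $\psi^r\le F^2e^{2r\beta^2}\le e^2F^2$ without one. ∎

## Appendix E: Proofs of upper bounds

### 1. The collision estimator

Let $\mathcal O(\mathbf u)=d^{q-1}\sum_z\prod_iP_{u_i}(z)$. Given a set $\mathcal U$ of settings, call $\Pi$ *regular* if
$$|\mathcal O(\mathbf u)-M_c(\mathbf u)|\le d^{-1/2+\gamma/4}\quad\text{for all }\mathbf u\in\mathcal U^q,\ q\le2p.\tag{10}$$

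**Lemma 6.** *If $|\mathcal U|$ is at most a fixed power of $d$, then $\Pi$ is regular with probability $1-o(1)$. For regular $\Pi$, a tuple $\mathbf u\in\mathcal U^q$ with $q\le p$, and batch sizes $m_i\le d^{1-\gamma/2}$,*
$$\mathbb E\big[(\hat T(\mathbf u)-T_c(\mathbf u))^2\mid\Pi\big]\le\frac{C_p\,d^{q-1}}{m_1\cdots m_q}.$$

*Proof.* Write $\pi_h=X_h/(dZ_h)$ as in Lemma 4. The moment–cumulant formula gives $M_c(\mathbf u)=\mathbb E\prod_i\langle\mu_{u_i},X(z)\rangle$. So $\mathcal O-M_c$ is a convex combination of variables
$$\frac{d^{-1}\sum_z\prod_iX_{h_i}(z)}{\prod_iZ_{h_i}}-\mathbb E\prod_iX_{h_i}(z).$$
The numerator and each $Z_h$ are averages of $d$ independent copies of a variable with all moments finite. By the Marcinkiewicz–Zygmund inequality, they are within $O(d^{-1/2})$ of their means in every fixed $L^t$. The moments of $1/Z_h$ are bounded for large $d$. By Hölder's inequality, $\mathcal O-M_c$ is $O(d^{-1/2})$ in every fixed $L^t$. Markov's inequality with large $t$, and a union bound, prove the first claim.

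Given $\Pi$, the unclipped $\hat M$ has mean $\mathcal O$. It is a normalized sum of collision indicators over $q$-tuples of shots. Disjoint tuples are independent. Two tuples sharing exactly the positions $I\ne\emptyset$ both collide with probability at most $Cd^{-(2q-|I|-1)}$, by (10). Hence
$$\mathrm{Var}(\hat M\mid\Pi)\le C\sum_{I\ne\emptyset}\frac{d^{|I|-1}}{\prod_{i\in I}m_i}\le\frac{Cd^{q-1}}{m_1\cdots m_q}.$$
The squared bias is at most $d^{-1+\gamma/2}\le1/m_1$, which obeys the same bound. So do the errors for all subtuples. Clipping cannot increase these errors, and $\hat T$ is a fixed polynomial in bounded quantities. ∎

From now on we condition on a regular $\Pi$. Every stage uses fresh shots, so Lemma 6 also applies to settings chosen from earlier data.

### 2. Screening

**Lemma 7.** *Let $t\ge1$ and $k\le n\le d^{1-\gamma/2}$ be integers. Using $O(n)$ device shots with injections in $E$, one can find $B\subseteq E$ with $0\in B$, $|B|\le16t+1$ and*
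$$\mathbb E\|c-c_B\|_2^2\le\frac C{F^2}\Big(\frac1t+\frac{\sqrt{dk}}n\Big).$$
*If $k\le16t$, then $B=E$.*

*Proof.* Start with $B_0=E$. While $k_j=|B_j|>16t$, take $\lceil n2^{-j}\rceil$ shots at $0$ and $\lceil n2^{-j}/k_j\rceil$ shots at each $x\in B_j$. Keep the $k_{j+1}=\lfloor k_j/16\rfloor$ elements with the largest $\hat R$. At the end, add $0$. The cost is $O(n+k)$.

Let $\xi_x=|\hat R(x)-R(x)|$ in round $j$. Since $k_j\le k16^{-j}$, Lemma 6 gives $\mathbb E\xi_x\le C2^{-j}\sqrt{dk}/n$. A discarded estimate is at most the average of the retained ones, and $\sum_xR(x)=1$. So every discarded $x$ satisfies
$$R(x)\le\xi_x+\frac1{k_{j+1}}\Big(1+\sum_{y\in B_j}\xi_y\Big).$$
Multiply by $R(x)$, sum, and use $k_j\le32k_{j+1}$:
$$\mathbb E\sum_{x\in B_j\setminus B_{j+1}}R(x)^2\le\frac1{k_{j+1}}+C2^{-j}\frac{\sqrt{dk}}n.$$
The numbers $k_{j+1}$ decrease geometrically and are at least $t$. Sum over $j$ and use $R(x)\ge Fc(x)$. ∎

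### 3. Arbitrary noise

**Proposition 6.** *Let $p\ge2$ and $F>2^{1-p}$. For every list $E$,*
$$n_{\rm self}\lesssim\sqrt{dks}/\epsilon+d^{1-1/p}(s/\epsilon)^{2/p},\qquad n_{\rm ref}\lesssim\sqrt{dks}/\epsilon.$$

*Proof.* Take $\eta,L$ from Proposition 2. We choose large constants $t_0$, $\kappa_1$ and $\kappa_2$, in that order. Let $n$ be $\kappa_2$ times the claimed bound, rounded up. Every injection below is a sum of boundedly many elements of $E$, and $k\le d$ by (S). So Lemma 6 applies to the set of all settings that might be used.

First apply Lemma 7 with $t=t_0$, and let $H$ be the subgroup generated by the result. Then $|H|\le2^{16t_0+1}$. By Markov's inequality, with probability at least $0.98$ all entries of $c$ outside $H$ are at most $\eta$. Condition on this event.

Next apply Lemma 7 with $t=\lceil\kappa_1\epsilon^{-2}\rceil$, obtaining $B$ with $|B|\le33\kappa_1s$. If $k\le\epsilon^{-2}$, then $B=E$. Otherwise $\sqrt{dk}/n\le\epsilon^2/\kappa_2$. In both cases,
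$$\mathbb E\|c-c_B\|_2^2\le C\epsilon^2(\kappa_1^{-1}+\kappa_2^{-1}).\tag{11}$$

Now take $p-1$ batches of $n$ shots at each $a\in H$, and one batch of $\lceil n/|B|\rceil$ shots at each $x\in B$. The cost is $O(n)$, and Lemma 6 gives
$$\mathbb E\|\hat T-T_c\|_{H,B}^2\le C|B|^2d^{p-1}/n^p\le C\kappa_1^2\kappa_2^{-p}\epsilon^2.\tag{12}$$

Let $\hat c$ minimize $\|\hat T-T_b\|_{H,B}$ over those $b\in\mathcal D$ that are supported on $B$ and are at most $\eta$ outside $H$. The vector $c_B$ is feasible. Proposition 2 gives
$$\|\hat c-c_B\|_2\le L\|T_{\hat c}-T_{c_B}\|_{H,B}\le2L\|\hat T-T_{c_B}\|_{H,B}.$$
For subprobabilities $b,b'$ and $\mathbf a\in H^{q-1}$, telescoping and Young's inequality give $\|w^b_{\mathbf a}*b-w^{b'}_{\mathbf a}*b'\|_2\le q\|b-b'\|_2$. Since $|H|$ is bounded, it follows that
$$\|\hat c-c\|_2\le C\big(\|c-c_B\|_2+\|\hat T-T_c\|_{H,B}\big).$$
By (11), (12) and Markov's inequality, this exceeds $\epsilon$ with probability at most $0.05$. The total failure probability is at most $0.07+o(1)$.

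With a reference, take $n=\lceil\kappa_2\sqrt{dks}/\epsilon\rceil$ and find $B$ in the same way. Set $\hat c(x)=\hat T(0,[x])$ on $B$ and zero elsewhere, using batches of sizes $n$ and $\lceil n/|B|\rceil$. The mean squared error on $B$ is at most $C|B|^2d/n^2\le C\kappa_1^2\kappa_2^{-2}\epsilon^2$, since $s\le k$. Together with (11), this proves the second bound. ∎

### 4. Independent errors

**Proposition 7.** *The upper bounds of Theorem 3 hold.*

*Proof.* Factorizing over coordinates gives $R(0)\ge F^2$ and
$$\frac{R(g_i)}{R(0)}=\frac{2\Gamma_i(1-\Gamma_i)}{1-2\Gamma_i(1-\Gamma_i)}\in[0,3/5].$$
Solving gives (3), a Lipschitz function of this ratio on $[0,3/5]$.

Take two batches of $n\ge k$ shots at $0$, and $\lceil n/k\rceil$ shots at each $g_i$. Estimate the ratio by $\hat R(g_i)/\max\{\hat R(0),F^2\}$, clipped to $[0,3/5]$. Its error is at most
$$F^{-2}\big(|\hat R(g_i)-R(g_i)|+|\hat R(0)-R(0)|\big).$$
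Lemma 6 gives $\mathbb E\|\hat\Gamma-\Gamma\|_2^2\le Ck^2d/(F^4n^2)$.

With a reference, use instead $T_c(0,[g_i])/T_c(0,[0])=\Gamma_i/(1-\Gamma_i)$, whose denominator is at least $F$. The same argument gives $Ck^2d/(F^2n^2)$. Markov's inequality completes both cases. ∎

## Appendix F: Proofs of main results

Note first that $n_{\rm ref}\le n_{\rm self}$.

Theorem 1 follows from Proposition 3 and from Proposition 6 with $p=2$, where the second term is at most the first because $s\le k$. Theorem 2 follows from Propositions 3, 4 and 6. Theorem 3 follows from Propositions 5 and 7.

The uniqueness claim in Proposition 1 is Lemma 2. For sharpness, take the vectors $c^\pm$ of Proposition 4 with $p+1$ in place of $p$. They have the same correlations of order $p$. Their largest atoms differ, so they are not translates, and both largest atoms tend to $2^{1-p}$ as $\alpha\to0$. ∎
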